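\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\NE}{\mathrm{NE}}
\newcommand{\SP}{\mathrm{SP}}
\newcommand{\SM}{\mathrm{SS}}
\newcommand{\PS}{\mathrm{SPSS}}
\newcommand{\SE}{\mathrm{SE}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hs}[1]{\langle #1\rangle}

\begin{document}
\title{A Characterization of Semi-Sequential Equilibrium Payoffs in Two-Player Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Semi-sequential equilibrium, introduced by Cao and Dang, requires local rationality under self-independent beliefs at every information set. It lies between Nash equilibrium and sequential equilibrium. This paper determines which payoffs it can select in finite two-player extensive-form games with perfect recall. The Nash, subgame perfect, and sequential equilibrium payoffs of such a game form finite unions of rectangles. In contrast, every nonempty compact semi-algebraic subset of the plane is the set of semi-sequential equilibrium payoffs of some game. More generally, we characterize jointly the payoff sets of these four concepts and of subgame perfect semi-sequential equilibrium. Apart from their shapes, the five sets are restricted only by nonemptiness and by the inclusions among the concepts. For games with rational data, we show that recognizing semi-sequential or weak perfect Bayesian outcomes is $\exists\R$-complete, although recognizing sequential outcomes is in NP. Deciding whether every Nash outcome is semi-sequential is $\forall\exists\R$-complete.
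\end{abstract}

\noindent{\bf Keywords}: Extensive-Form Game, Semi-Sequential Equilibrium, Equilibrium Payoffs, Perfect Bayesian Equilibrium, Existential Theory of the Reals

\section{Introduction}

Two-player games have a special place in equilibrium analysis. Once the supports are fixed, the incentives of each player impose linear conditions on the strategy of the other. Lehrer et al.~\cite{LSV} showed that the sets of Nash equilibrium payoffs of bimatrix games are exactly the nonempty finite unions of rectangles. With more players, equilibrium sets can be as complicated as algebra permits (Datta~\cite{Datta}; Vigeral and Viossat~\cite{VV}). In particular, Vigeral~\cite{Vigeral} proved that for $n\ge3$ every nonempty compact semi-algebraic subset of $\R^n$ is the set of equilibrium payoffs of an $n$-player game.

Cao and Dang~\cite{CD} characterized Nash equilibrium in behavioral strategies (NashEBS) by optimality conditions at single information sets. Their conditions involve an extra strategy profile and self-independent beliefs, which a player computes by Bayes' rule while ignoring the probabilities of his own moves. By requiring the extra profile to equal the original one, they obtained two refinements, semi-sequential equilibrium and subgame perfect semi-sequential equilibrium. Their examples show that these refinements discard some strategy profiles. We ask what they do to the predictions of a game. Which payoff sets can they select, and how can these sets lie among the Nash, subgame perfect, and sequential equilibrium payoffs?

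We answer this question completely for finite two-player games with perfect recall. The three classical concepts yield finite unions of rectangles (Theorem~\ref{rect}), so one might expect the same of any concept between them. However, the two semi-sequential concepts yield arbitrary nonempty compact semi-algebraic sets. Subject to these shapes and to the inclusions among the concepts, all five nonempty payoff sets can be prescribed at once, in a game with no chance moves and at most five moves on any play (Theorem~\ref{main}). For instance, the Nash payoffs can form a square, the semi-sequential payoffs its inscribed circle, and the sequential payoffs one point of that circle.

The construction uses two features of the definition. First, self-independence does not restrict a belief at an information set that the opponent's strategy excludes. There a player's belief can depend on his own earlier choice, and we use this dependence to multiply probabilities. Battigalli~\cite{Battigalli} studied such failures of independence. Second, local rationality need not imply global rationality at those information sets (see Hendon et al.~\cite{HJS} and Perea~\cite{Perea}). We use this gap to tie the two players' strategies together. The final step, which combines several games into one, adapts the block game of Lehrer et al.~\cite{LSV}.

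The same construction has computational consequences. Hansen~\cite{Hansen} proved that recognizing sequential equilibrium profiles is $\exists\R$-complete with three players. Tewolde et al.~\cite{Tewolde} proved that the existence of a Nash equilibrium is $\exists\R$-hard with two players and imperfect recall. For two players with perfect recall, Gatti et al.~\cite{GGP} proved that it is NP-hard to decide whether given realization plans come from a subgame perfect or a sequential equilibrium. Konicki et al.~\cite{KCW} gave procedures for verifying a fully specified perfect Bayesian assessment. We show that with two players and perfect recall, recognizing semi-sequential outcomes is $\exists\R$-complete. The same holds for the textbook notion of weak perfect Bayesian equilibrium, whereas sequential outcomes can be recognized in NP (Theorems~\ref{easy} and~\ref{hard}). Unless $\mathrm{NP}=\exists\R$, relaxing the consistency of beliefs therefore makes this problem strictly harder. Finally, it is $\forall\exists\R$-complete to decide whether the extra profile of Cao and Dang can be dropped without losing an outcome (Theorem~\ref{forall}).

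Section 2 fixes the notation, and Section 3 treats the classical concepts. Section 4 proves the characterization, which Section 5 illustrates. Section 6 contains the complexity results, and Section 7 concludes.

\section{Extensive-Form Games and Semi-Sequential Equilibrium}

Throughout, a \emph{game} is a finite two-player extensive-form game with perfect recall in which every action of chance has positive probability. It is \emph{rational} if its payoffs and chance probabilities are rational numbers. Table~\ref{notation} collects the notation.

\begin{table}[ht]
\centering\small
\caption{Notation}\label{notation}
\begin{tabular}{l|l}
\hline
$Z$ & Set of terminal histories\\
$\hs{h,a}$ & History $h$ followed by action $a$\\
$\beta=(\beta^i,\beta^{-i})$ & Behavioral strategies of player $i$ and his opponent\\
$\mu(h)$ & Belief in $h$ at the information set containing $h$\\
$\omega(h|\beta)$ & Product of the probabilities of all moves along $h$\\
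$\mathcal S^i(h|\beta)$ & The same product without the moves of player $i$\\
$\omega(I|\beta)$, $\mathcal S^i(I|\beta)$ & Sums of these quantities over an information set $I$\\
$u^i(\beta|h)$ & Expected payoff of player $i$ when play starts at $h$\\
$\Delta(A)$ & Set of probability distributions on a finite set $A$\\
\hline
\end{tabular}
\end{table}

The \emph{outcome} of $\beta$ is the distribution $\omega(\cdot|\beta)$ on $Z$. Let $I$ be an information set of player $i$. An assessment $(\beta,\mu)$ is {\bf locally rational} at $I$ if every action $a$ used at $I$ with positive probability maximizes $\sum_{h\in I}\mu(h)u^i(\beta|\hs{h,a})$. It is {\bf globally rational} at $I$ if $\beta^i$ maximizes $\sum_{h\in I}\mu(h)u^i(\hat\beta^i,\beta^{-i}|h)$ over all $\hat\beta^i$. Global rationality implies local rationality. The beliefs are {\bf self-independent} if
\begin{equation}\label{si}
\mathcal S^i(I|\beta)\,\mu(h)=\mathcal S^i(h|\beta)
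\end{equation}
for every player $i$, every information set $I$ of $i$, and every $h\in I$. We call $I$ \emph{free} if $\mathcal S^i(I|\beta)=0$. Eq.~(\ref{si}) allows any belief at a free information set and determines the belief at every other one.

\begin{definition}[{\bf Semi-Sequential Equilibrium}, Cao and Dang~\cite{CD}]\label{def}
An assessment is a semi-sequential equilibrium if it is locally rational at every information set and its beliefs are self-independent. It is a subgame perfect semi-sequential equilibrium if, in addition, its beliefs are self-independent in every subgame.
\end{definition}

Cao and Dang impose the last condition only in the smallest subgame containing $I$. This is equivalent, since passing to a larger subgame multiplies both sides of Eq.~(\ref{si}) by a common factor. A \emph{sequential equilibrium} (Kreps and Wilson~\cite{KW}) is an assessment that is globally rational everywhere and \emph{consistent}, that is, a limit of totally mixed profiles with their Bayesian beliefs.

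We write $\NE$, $\SP$, $\SM$, $\PS$, and $\SE$ for Nash, subgame perfect, semi-sequential, subgame perfect semi-sequential, and sequential equilibrium. For each concept $X$, let $\Pi_X(\Gamma)\subseteq\R^2$ be the set of its payoff vectors in the game $\Gamma$.

\begin{lemma}\label{incl}
The five payoff sets are compact, $\Pi_\SM$ and $\Pi_\PS$ are semi-algebraic, and
\begin{equation}\label{chain}
\emptyset\ne\Pi_\SE\subseteq\Pi_\PS\subseteq\Pi_\SP\cap\Pi_\SM,\qquad \Pi_\SP\cup\Pi_\SM\subseteq\Pi_\NE.
\end{equation}
The same inclusions hold for the sets of equilibrium profiles. In a rational game, $\Pi_\SM$ and $\Pi_\PS$ are defined over $\mathbb Q$.
\end{lemma}

\begin{proof}
A semi-sequential profile is a NashEBS by \cite[Theorem 2]{CD}, with the extra profile equal to $\beta$. Applying this in every subgame shows that $\PS$ implies $\SP$. By perfect recall, the Bayesian beliefs of a totally mixed profile satisfy Eq.~(\ref{si}) in every subgame. Passing to the limit shows that $\SE$ implies $\PS$. The other inclusions are immediate, and sequential equilibria exist~\cite{KW}. All five concepts are given by closed conditions. The conditions in Definition~\ref{def} are semi-algebraic, so the Tarski--Seidenberg theorem gives the remaining claims.
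\end{proof}

\section{Payoffs of Nash, Subgame Perfect, and Sequential Equilibria}

A \emph{rectangle} is a product of two compact intervals, either of which may be a point. To treat the three classical concepts together, we combine the sequence form of von Stengel~\cite{vS} with the labelings of Kreps and Wilson~\cite{KW}.

Let $\Sigma^i$ be the set of sequences of actions that player $i$ takes along histories. Actions at different information sets are regarded as distinct. By perfect recall, a single sequence $\sigma(I)$ leads to each information set $I$ of $i$. A \emph{graded plan} of $i$ consists of ranks $\rho:\Sigma^i\to\{0,\ldots,|\Sigma^i|\}$ and weights $w:\Sigma^i\to(0,\infty)$ such that $\rho(\emptyset)=0$, $w(\emptyset)=1$, and
\begin{equation}\label{graded}
\min_a\rho(\sigma a)=\rho(\sigma),\qquad \sum_{a:\,\rho(\sigma a)=\rho(\sigma)}w(\sigma a)=w(\sigma)
\end{equation}
for each $I$, where $\sigma=\sigma(I)$ and $a$ ranges over the actions at $I$. The plan induces the strategy that plays $a$ with probability $w(\sigma a)/w(\sigma)$ if $\rho(\sigma a)=\rho(\sigma)$, and with probability zero otherwise. Every behavioral strategy is induced by a graded plan: let $\rho$ count the actions of probability zero and let $w$ multiply the other probabilities.

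The \emph{checkpoints} of player $i$ are certain sets of histories. For $\NE$ the only checkpoint is $\{\emptyset\}$. For $\SP$ they are the sets $\{h\}$ with $h$ the root of a subgame. For $\SE$ they are $\{\emptyset\}$ and the information sets of $i$.

Fix a graded plan of the opponent. Write $\rho(h)$ and $w(h)$ for its values at his sequence along $h$, and $c(h)$ for the product of the chance probabilities along $h$. For a checkpoint $Y$, put $\rho(Y)=\min_{h\in Y}\rho(h)$. Let $Z_Y$ be the set of terminal histories of rank $\rho(Y)$ that pass through $Y$, and define
\begin{equation}\label{F}
F^i_Y(\hat\beta^i)=\sum_{h\in Z_Y}c(h)\,w(h)\,u^i(h)\,\pi_Y(h|\hat\beta^i),
\end{equation}
where $\pi_Y(h|\hat\beta^i)$ multiplies the probabilities of the moves of $i$ along $h$ from $Y$ onward.

\begin{lemma}\label{plans}
Let $X\in\{\NE,\SP,\SE\}$. A profile $\beta$ is an $X$-equilibrium profile if and only if it is induced by a pair of graded plans for which each $\beta^i$ maximizes $F^i_Y$ at every checkpoint $Y$ of $i$.
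\end{lemma}

\begin{proof}
Ranks never decrease along a history, and they stay constant exactly at the opponent's actions of positive probability. Hence
\[
F^i_Y(\hat\beta^i)=\sum_{h\in Y:\,\rho(h)=\rho(Y)}c(h)\,w(h)\,u^i(\hat\beta^i,\beta^{-i}|h).
\]
This proves the claim for $\NE$ and $\SP$. For $\SE$, it suffices to show that the consistent assessments are exactly those obtained from graded plans by taking beliefs proportional to $c(h)w(h)$ on the histories of least rank.

Given graded plans, play $a$ with probability proportional to $w(\sigma a)\varepsilon^{\rho(\sigma a)}$. By Eq.~(\ref{graded}), the product of these probabilities along $\sigma$ is $w(\sigma)\varepsilon^{\rho(\sigma)}(1+O(\varepsilon))$. A player's own probabilities cancel in Bayes' rule, so the assessments converge to the stated one as $\varepsilon\to0$.

Conversely, let totally mixed profiles $\beta_k$ generate a consistent assessment, and let $r_k(\sigma)$ be the product of a player's probabilities along $\sigma$. Pass to a subsequence on which all ratios $r_k(\sigma)/r_k(\tau)$ converge in $[0,\infty]$. Put $\sigma$ and $\tau$ in the same class if this limit is positive and finite. Number the classes $0,1,\ldots$ in decreasing order of magnitude, and let $\rho(\sigma)$ be the number of the class of $\sigma$. Choose a representative $\tau$ of each class, with $\tau=\emptyset$ for class $0$, and put $w(\sigma)=\lim r_k(\sigma)/r_k(\tau)$. The identity $r_k(\sigma)=\sum_a r_k(\sigma a)$ gives Eq.~(\ref{graded}), and the limiting strategies and beliefs have the stated form.
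\end{proof}

\begin{theorem}\label{rect}
In every game, $\Pi_\NE$, $\Pi_\SP$, and $\Pi_\SE$ are finite unions of rectangles. If the game is rational, the rectangles can be chosen with rational vertices.
\end{theorem}

\begin{proof}
Fix the ranks of both players, which determine the supports. Call a pure strategy \emph{supported} if it selects an action in the support at every information set. Then $F^i_Y(\beta^i)$ is an average, with positive coefficients, of the values of $F^i_Y$ at the supported pure strategies. Thus $\beta^i$ is a maximizer if and only if $F^i_Y(s)\ge F^i_Y(s')$ for every supported $s$ and every pure $s'$. These are linear inequalities in the opponent's weights alone.

The admissible pairs of weights therefore form a product $W^1\times W^2$, where each factor is given by finitely many weak or strict linear inequalities. On this product, the payoff of $i$ equals $F^i_{\{\emptyset\}}(s)$ for any fixed supported $s$, which is a linear function on $W^{-i}$. The resulting payoff set is empty or a product of two bounded intervals, whose endpoints are rational if the game is. There are finitely many choices of ranks. Since $\Pi_X$ is closed, it is the union of the closures of these products.
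\end{proof}

\begin{remark}\label{global}
Rectangles also result if local rationality is replaced by global rationality in Definition~\ref{def}. Fix the supports. By the same averaging argument, the existence of suitable beliefs for $i$ is a semi-algebraic condition on $\beta^{-i}$ alone, and the payoff of $i$ is a polynomial in $\beta^{-i}$. The payoffs for these supports thus form a product of two semi-algebraic subsets of $\R$, each a finite union of intervals. The whole payoff set is compact, so we may again take closures. The next section therefore has to use the local form of rationality.
\end{remark}

\section{A Characterization of the Five Payoff Sets}

\begin{theorem}\label{main}
Let $U_\NE,U_\SP,U_\SM,U_\PS,U_\SE$ be subsets of $\R^2$. There is a game $\Gamma$ with $\Pi_X(\Gamma)=U_X$ for all five concepts $X$ if and only if
\begin{enumerate}
\item[(i)] $\emptyset\ne U_\SE\subseteq U_\PS\subseteq U_\SP\cap U_\SM$ and $U_\SP\cup U_\SM\subseteq U_\NE$;
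\item[(ii)] $U_\NE$, $U_\SP$, and $U_\SE$ are finite unions of rectangles; and
\item[(iii)] $U_\SM$ and $U_\PS$ are compact and semi-algebraic.
\end{enumerate}
The game can be chosen with no chance moves and at most five moves on any play. It can be chosen rational if and only if, in addition, the rectangles in (ii) can be chosen with rational vertices and the sets in (iii) are defined over $\mathbb Q$.
\end{theorem}

Necessity follows from Lemma~\ref{incl} and Theorem~\ref{rect}. To prove sufficiency, we build the game from smaller ones.

A \emph{block} is a game without chance moves that opens as follows. Player 1 chooses one of at least two actions, and then player 2 chooses an action without observing that choice. Nonempty sets $A$ and $B$ of opening actions of players 1 and 2 are called \emph{ordinary}, and the other opening actions are \emph{challenges}. If both actions are ordinary, the game ends with payoffs $(0,0)$. A profile is \emph{quiet} if it gives every challenge probability zero. For a block $G$, let
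\[
Q_X(G)\subseteq D:=\Delta(A)\times\Delta(B)
\]
be the set of opening distributions $(x,y)$ of its quiet $X$-equilibria. In the blocks below, a pair of opening actions for which no continuation is described ends the game with payoffs $(0,0)$.

The main task is to build a block with $Q_\SM=K$ for a given compact semi-algebraic $K\subseteq D$. We describe $K$ by a system of constraints, force the off-path behavior of player 2 to solve that system, and then force $(x,y)$ to agree with the solution.

\subsection{Elementary Systems}

An \emph{elementary system} has variables $z_j\in[0,1]$, $j\in J$. It consists of finitely many weak affine inequalities and equations $z_iz_j=z_k$ with distinct $i,j,k$. A \emph{positive formula} is built with $\wedge$ and $\vee$ from inequalities $g\ge0$, where $g$ is a term formed from variables and constants by addition and multiplication.

\begin{lemma}\label{normal}
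(i) For a positive formula $\varphi$, the set $\{t\in[0,1]^d:\varphi(t)\}$ is a coordinate projection of the solution set of an elementary system. If $\varphi$ has rational constants, the system is rational and can be computed in polynomial time.

(ii) Every compact semi-algebraic $K\subseteq[0,1]^d$ is such a projection. The system can be chosen rational if $K$ is defined over $\mathbb Q$.
\end{lemma}

\begin{proof}
(i) For each subterm $g$, find an integer $M_g\ge1$ with $|g|\le M_g$ on the cube, by adding or multiplying the bounds of its subterms. These integers have polynomial bit length. Introduce a variable $z_g$ with the intended meaning $g=M_g(2z_g-1)$. Variables, constants, and sums give affine equations. A product $gg'$ gives an affine equation once a variable for $z_gz_{g'}$ has been introduced.

For each subformula $\psi$, introduce $\lambda_\psi$ with $\lambda_\psi^2=\lambda_\psi$, and require $\lambda_\varphi=1$. For a conjunction, require $\lambda_\psi$ to be at most the variable of each conjunct. For a disjunction, require it to be at most the sum of the variables of the disjuncts. For an inequality $g\ge0$, require $\lambda_\psi\le2z_g$. A point $t$ extends to a solution exactly when $\varphi(t)$ holds. Copies of variables make the indices in each product distinct.

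(ii) By the finiteness theorem \cite[Theorem 2.7.2]{BCR}, a closed semi-algebraic set over any real closed field is defined by a positive formula. If $K$ is defined over $\mathbb Q$, we apply this theorem over the real algebraic numbers. By the transfer principle, the resulting formula also defines $K$ over $\R$. Each algebraic constant can be replaced by $q+q'v$, where $v\in[0,1]$ is a new variable and $q,q'$ are rational, together with a rational polynomial equation in $v$ that has a unique solution in $[0,1]$. Now apply (i).
\end{proof}

\subsection{Tests}

Fix an elementary system $\mathcal E$. Its \emph{tests} are numbered $e=0,\ldots,m$. Test $0$ consists of all the affine inequalities, and every other test consists of one product equation. A \emph{check} is a function
\[
\phi(\nu,z)=\sum_{j\in J}\nu_j(p_j+q_jz_j)
\]
with constants $p_j,q_j$. Each test $e$ has a finite set $\Phi_e$ of checks. The set $\Phi_0$ consists of $\nu_j-\nu_{j'}$ for all $j,j'\in J$, and of $\sum_j\nu_j(\ell_0+|J|\ell_jz_j)$ for each inequality $\ell_0+\sum_j\ell_jz_j\le0$. For the equation $z_iz_j=z_k$, the checks are
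\begin{equation}\label{checks}
\pm\nu_l\ \ (l\notin\{i,j,k\}),\qquad \pm(\nu_i-\nu_k),\qquad \pm(\nu_j-\nu_iz_i),\qquad \pm(\nu_jz_j-\nu_kz_k).
\end{equation}
Every $\Phi_e$ contains some check together with its negative. Moreover, for $z\in[0,1]^J$,
\begin{equation}\label{star}
z\text{ satisfies test }e\iff\text{some }\nu\in\Delta(J)\text{ has }\phi(\nu,z)\le0\text{ for all }\phi\in\Phi_e.
\end{equation}
Indeed, $\Phi_0$ forces $\nu$ to be uniform, and its remaining checks are then the affine inequalities. The first three groups in (\ref{checks}) force $(\nu_i,\nu_j,\nu_k)=(1,z_i,1)/(2+z_i)$, and the last group then says that $z_iz_j=z_k$.

Given $A$ and $B$, the block $T(\mathcal E)$ has a challenge $c_e$ of player 1 for each test and a challenge $r_j$ of player 2 for each variable. It continues as follows.

\smallskip\noindent{\bf Registers}. Every play that contains $r_j$ ends with the choice of a bit $\xi\in\{0,1\}$ by player 2. He has no other move after $r_j$ and always receives $0$ on these plays. All histories at which he chooses this bit form one information set $R_j$. We write $z_j$ for the probability of $\xi=1$ at $R_j$. This last move is always appended, even where it affects no payoff.

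\smallskip\noindent{\bf Gates}. For $b\in B$, the history $\hs{c_e,b}$ is a singleton information set of player 2. He chooses \emph{stop}, which gives payoffs $(0,0)$, or \emph{go}.

\smallskip\noindent{\bf Test sets}. The histories $\hs{c_e,r_j}$, $j\in J$, and $\hs{c_e,b,\mathit{go}}$, $b\in B$, form an information set $T_e$ of player 1. His actions there are \emph{accept} and the checks in $\Phi_e$. The payoffs of players 1 and 2 are
\[
\begin{array}{c|cc}
&\mathit{accept}&\text{check with coefficients }(p_j,q_j)_{j\in J}\\\hline
\hs{c_e,r_j}&(0,0)&(p_j+q_j\xi,\,0)\\
\hs{c_e,b,\mathit{go}}&(1,0)&(2,1)
\end{array}
\]

\begin{lemma}\label{test}
Consider a block that contains these registers, gates, and test sets.

(i) If a quiet NashEBS is locally rational everywhere for some belief system, then $z$ solves $\mathcal E$.

(ii) Suppose that $z$ solves $\mathcal E$, the profile is quiet, player 1 always accepts, and player 2 always stops. Then each $T_e$ is free, and the profile is locally rational at $T_e$ for a belief $\nu^e$ carried by the histories $\hs{c_e,r_j}$. It is also locally rational at all gates and registers.
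\end{lemma}

\begin{proof}
(i) Suppose that \emph{accept} has probability zero at $T_e$. Then \emph{go} gives player 2 the payoff $1$ at every gate $\hs{c_e,b}$, so he chooses it. Hence $c_e$ gives player 1 the payoff $2$, although his equilibrium payoff is $0$. This contradiction shows that \emph{accept} is used, so it is optimal at $T_e$.

Let $\nu_j$ be the belief in $\hs{c_e,r_j}$, and let $\theta$ be the total belief in the other histories of $T_e$. The gain from replacing \emph{accept} by $\phi$ is $\theta+\phi(\nu,z)$, which must be nonpositive. Adding these inequalities for a check and its negative gives $\theta=0$. By (\ref{star}), $z$ satisfies test $e$.

(ii) The actions $r_j$ and \emph{go} have probability zero, so $T_e$ is free. Take $\nu^e$ from (\ref{star}). Player 2 receives $0$ from either action at each gate and each register.
\end{proof}

\subsection{Relays}

A \emph{relay} belongs to one player, its owner. It has one \emph{source} history and one or more \emph{entry} histories. Together they form an information set of the owner, with actions \emph{keep} and \emph{pass}. Their successors under \emph{keep} form a second information set of the owner, where he chooses a bit $\eta$. The payoffs, with the owner's listed first, are
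\[
\begin{array}{c|cc}
&\mathit{keep},\text{ then }\eta&\mathit{pass}\\\hline
\text{source}&(\eta,0)&\text{a continuation}\\
\text{entry}&(0,\eta)&(1,1)
\end{array}
\]
The continuation will always give the owner an expected payoff $v\in[0,1]$. The relay transfers this value to the opponent at the entries.

\begin{lemma}\label{relay}
(i) If the owner is locally rational at the first information set, then the opponent's expected payoff at every entry is at least $v$.

(ii) If the owner is globally rational there, then this payoff equals $1$.

(iii) Suppose that the owner keeps and then chooses $\eta=1$ with probability $v$. Then the opponent gets $v$ at each entry and $0$ at the source. This behavior is locally rational at both information sets if the first belief is concentrated on the source and the second on the successor of an entry.
\end{lemma}

\begin{proof}
Let $\kappa$ be the probability of \emph{keep}, let $p$ be that of $\eta=1$, and let $\theta$ be the belief in the source. At an entry the opponent gets $\kappa p+1-\kappa$. This proves (i) and (ii) when $\kappa=0$. If $\kappa>0$, local rationality gives
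\[
\theta(p-v)-(1-\theta)\ge0.
\]
Hence $\theta>0$ and $p\ge v$, which proves (i). Raising $p$ to $1$ gains $\theta\kappa(1-p)$ as evaluated at the first information set, so global rationality forces $p=1$. This proves (ii). Under the beliefs in (iii), the owner is indifferent at both information sets.
\end{proof}

Let $K\subseteq\Delta(A)\times\Delta(B)$ be compact and semi-algebraic. By Lemma~\ref{normal}, choose an elementary system $\mathcal E$ whose index set contains $A$ and $B$ as disjoint subsets, and whose solution set projects onto $K$ in these coordinates. The block $G(K)$ is obtained from $T(\mathcal E)$ by two additions.

\smallskip\noindent{\bf (a)} For each $a\in A$, player 2 has a new challenge $d_a$. For each $a'\in A$, player 1 owns a relay with source $\hs{a',r_a}$ and entry $\hs{a',d_a}$. If he passes at the source, he receives the bit $\xi$ chosen at $R_a$. On plays that open with $\hs{a,d_a}$, a fee of $1$ is subtracted from the payoff of player 2.

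\smallskip\noindent{\bf (b)} For each $b\in B$, player 1 has new challenges $d_b$ and $d'_b$. For each $b'\in B$, player 2 owns a relay with source $\hs{d'_b,b'}$ and entry $\hs{d_b,b'}$. The histories $\hs{d'_b,b',\mathit{pass}}$, $b'\in B$, are in turn the entries of one relay of player 1, whose source is $\hs{d'_b,r_b}$. If player 1 passes at this source, he receives the bit $\xi$ chosen at $R_b$. On plays that open with $\hs{d_b,b}$, a fee of $1$ is subtracted from the payoff of player 1.

\smallskip
Each fee is paid by a player who has no further move, so it does not affect the incentives within a relay. At every information set, all histories carry the same record of the mover's own choices. Thus $G(K)$ has perfect recall. Its plays have at most five moves.

Neither $T(\mathcal E)$ nor $G(K)$ has a proper subgame. Such a subgame would have to follow a single pair of opening actions. However, every register, test set, and relay set contains histories with different opening pairs, and every gate leads to a test set.

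\begin{lemma}\label{GK}
If $|A|\ge2$, then $G(K)$ satisfies $Q_\NE=Q_\SP=D$, $Q_\SM=Q_\PS=K$, and $Q_\SE=\emptyset$.
\end{lemma}

\begin{proof}
There are no proper subgames, so it suffices to consider $\NE$, $\SM$, and $\SE$.

Let $(x,y)\in D$, and choose $z\in[0,1]^J$ with $z_a=x_a$ and $z_b=y_b$. Consider the quiet profile that opens with $(x,y)$, uses $z$ at the registers, accepts, stops, and plays every relay as in Lemma~\ref{relay}(iii). The relays in (a) have $v=z_a$, and those in (b) have $v=z_b$. The challenges $c_e$, $d'_b$, and $r_j$ give the deviating player $0$. The challenges $d_a$ and $d_b$ give him $z_a-x_a=0$ and $z_b-y_b=0$. None of these payoffs depends on his later behavior, so the profile is a NashEBS. Hence $Q_\NE=D$.

If $(x,y)\in K$, we can choose $z$ to solve $\mathcal E$. Every history in a relay set contains a challenge or a \emph{pass} of the owner's opponent, so all relay sets are free. Use the beliefs of Lemmas~\ref{test}(ii) and~\ref{relay}(iii) at the test sets and relay sets, and Eq.~(\ref{si}) elsewhere. This gives a semi-sequential equilibrium, so $K\subseteq Q_\SM$.

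Conversely, consider a quiet semi-sequential equilibrium with opening $(x,y)$. By Lemma~\ref{test}(i), $((z_a)_{a\in A},(z_b)_{b\in B})\in K$. By Lemma~\ref{relay}(i), the challenge $d_a$ gives player 2 at least $z_a-x_a$, so $x_a\ge z_a$. The same lemma shows that player 2 gets at least $z_b$ at each history $\hs{d'_b,b',\mathit{pass}}$. Applying it once more, now to the relays of player 2, we find that $d_b$ gives player 1 at least $z_b-y_b$. Thus $y_b\ge z_b$. Each of the four vectors sums to one, so all these inequalities are equalities and $(x,y)\in K$.

Finally, in a quiet sequential equilibrium $d_a$ would give player 2 the payoff $1-x_a$, by Lemma~\ref{relay}(ii). This is positive for some $a$, so $Q_\SE=\emptyset$.
\end{proof}

\subsection{Combining Blocks}

Four more blocks separate the remaining concepts.

The block $G_0$ has no challenges. In $G_1$, player 2 has one challenge $t$. After $\hs{a,t}$, player 1 chooses between the payoffs $(1,1)$ and $(0,0)$. The block $G_2$ is the same, except that player 2 has two such challenges $t,t'$ and each pair $\{\hs{a,t},\hs{a,t'}\}$ is an information set. In $G_1$ and $G_2$, the threat of $(0,0)$ supports every ordinary opening in a NashEBS. Local rationality forces $(1,1)$, which makes a challenge profitable. Subgame perfection does the same in $G_1$, whereas $G_2$ has no proper subgame.

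The block $G'(K)$ adds a challenge $t$ of player 2 to $G(K)$. After $\hs{a,t}$, $a\in A$, a subgame begins. Player 2 chooses a row of the following table, and then player 1 chooses a column without observing the row. The payoff of player 1 is listed first.
\[
\begin{array}{c|cc}
&\mathit{left}&\mathit{right}\\\hline
\mathit{up}&(1,1)&(0,0)\\
\mathit{down}&(0,0)&(1,-1)
\end{array}
\]
Since \emph{up} is strictly dominant, the only Nash equilibrium of this subgame is (\emph{up}, \emph{left}). It makes $t$ profitable, so $Q_\SP=\emptyset$. In a quiet profile, however, the information set of player 1 is free. The pair (\emph{up}, \emph{right}) is locally rational if he believes that \emph{down} was chosen, and it gives player 2 the payoff $0$. Hence the proof of Lemma~\ref{GK} still gives $Q_\NE=D$ and $Q_\SM=K$. Together with the inclusions of Lemma~\ref{incl}, we obtain
\begin{equation}\label{table}
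\begin{array}{c|ccccc}
&Q_\NE&Q_\SP&Q_\SM&Q_\PS&Q_\SE\\\hline
G_0&D&D&D&D&D\\
G_1&D&\emptyset&\emptyset&\emptyset&\emptyset\\
G_2&D&D&\emptyset&\emptyset&\emptyset\\
G(K)&D&D&K&K&\emptyset\\
G'(K)&D&\emptyset&K&\emptyset&\emptyset
\end{array}
\end{equation}

\begin{lemma}\label{glue}
Let $G^1,\ldots,G^q$ be blocks with ordinary actions $A^k$ and $B^k$. Let $f^k:B^k\to\R$, $g^k:A^k\to\R$, and $s\in\R^2$. There is a game $\Gamma$ without chance moves, whose plays are no longer than those of the blocks, such that for each of the five concepts the $X$-equilibrium outcomes are exactly the following:
\begin{enumerate}
\item[(i)] one terminal history $\hs{o,o}$, with payoff $s$;
\item[(ii)] the product distributions $x\otimes y$ on $A^k\times B^k$ with $(x,y)\in Q_X(G^k)$, $1\le k\le q$, with payoffs $\big(\sum_by_bf^k(b),\sum_ax_ag^k(a)\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In $G^k$, add $f^k(b)$ to the payoff of player 1 whenever player 2 opens with $b\in B^k$. Add $g^k(a)$ to the payoff of player 2 whenever player 1 opens with $a\in A^k$. Neither player can influence the amount added to his own payoff, so the modified block has the same $X$-equilibria. Let $L$ exceed $|s_1|$, $|s_2|$, and the absolute values of all payoffs of the modified blocks.

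In $\Gamma$, each player opens with a new action $o$ or with an opening action of some block, and player 2 does not observe the choice of player 1. If both actions belong to block $k$, play continues in the modified block $k$. Otherwise the game ends. In that case a player who did not choose $o$ receives $-L$. If player 1 chose $o$, he receives $f^k(b)$ against $b\in B^k$, $L$ against a challenge, and $s_1$ against $o$. If player 2 chose $o$, he receives $g^k(a)$, $L$, or $s_2$ in the corresponding cases.

{\bf Step 1}. An ordinary action of block $k$ earns the same as $o$ against the ordinary actions of block $k$. Against every other opening action it earns strictly less, whatever the continuation. Suppose that in a NashEBS one player uses an ordinary action of block $k$. Then his opponent uses only ordinary actions of block $k$, and by the same argument so does he. If nobody uses an ordinary action, then $o$ is strictly better than every challenge, and both players choose $o$.

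{\bf Step 2}. Suppose that an $X$-equilibrium of $\Gamma$ opens with ordinary actions of block $k$. Its restriction to that block is a quiet $X$-equilibrium. Indeed, every deviation in the block is available in $\Gamma$, the proper subgames of the block are subgames of $\Gamma$, and the quantities $\mathcal S^i$ are unchanged. For $\SE$, delete the other opening actions from the approximating profiles and renormalize. This does not change the limiting beliefs in the block.

{\bf Step 3}. Conversely, take a quiet $X$-equilibrium of block $k$. In every other modified block, replace the two opening moves by uniform chance moves and select a sequential equilibrium of the resulting game. Use these strategies and beliefs in $\Gamma$, and open as in block $k$. The action $o$ earns the equilibrium payoff and the actions of other blocks earn $-L$, so the profile is a NashEBS. In the other blocks all information sets are free and globally rational, and all proper subgames carry sequential equilibria. This settles every concept except $\SE$.

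For $\SE$, combine approximating sequences from all the blocks. In the $n$th profile, for large $n$, give each opening action outside block $k$ probability $1/n$ and scale down the opening actions of block $k$ proportionally. Conditional on each block, the distribution of play is that of its own approximating profile. Hence the beliefs converge as required.

Treating all blocks as other blocks gives a sequential equilibrium with outcome $\hs{o,o}$. This completes the proof.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem~\ref{main}]
Let $A=\{a_0,a_1\}$ and $B=\{b_0,b_1\}$. For a rectangle $R=[f_0,f_1]\times[g_0,g_1]$, put $f(b_l)=f_l$ and $g(a_l)=g_l$. The payoff map $\Lambda_R$ of Lemma~\ref{glue}(ii) then sends $D$ onto $R$. Write each set in (ii) as a finite union of rectangles, and let $s$ be a vertex of a rectangle of $U_\SE$. Apply Lemma~\ref{glue} to the following blocks, each with the functions $f,g$ of its rectangle:
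\begin{itemize}
\item $G_0$ for each rectangle of $U_\SE$;
\item $G_2$ and $G(\Lambda_R^{-1}(U_\PS))$ for each rectangle $R$ of $U_\SP$;
\item $G_1$ and $G'(\Lambda_R^{-1}(U_\SM))$ for each rectangle $R$ of $U_\NE$.
\end{itemize}
By (\ref{table}), the resulting game has
\begin{align*}
\Pi_\SE&=U_\SE,\qquad \Pi_\SP=U_\SE\cup U_\SP,\qquad \Pi_\NE=U_\SE\cup U_\SP\cup U_\NE,\\
\Pi_\PS&=U_\SE\cup(U_\PS\cap U_\SP),\qquad \Pi_\SM=\Pi_\PS\cup(U_\SM\cap U_\NE).
\end{align*}
By (i), these are the five prescribed sets. All blocks have plays of at most five moves. Under the rationality assumptions, Lemma~\ref{normal} provides rational systems, and all payoffs of $\Gamma$ can be chosen rational.
\end{proof}

\begin{corollary}\label{cor}
A set $U\subseteq\R^2$ is the set of semi-sequential equilibrium payoffs of some game if and only if it is nonempty, compact, and semi-algebraic. It arises from a rational game if and only if it is also defined over $\mathbb Q$ and contains a rational point.
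\end{corollary}

\begin{proof}
For sufficiency, take $U_\SM=U_\PS=U$, let $U_\SE$ consist of one point of $U$ (a rational one in the second case), and let $U_\NE=U_\SP$ be a rational rectangle containing $U$. Necessity follows from Lemma~\ref{incl}, since in a rational game $\Pi_\SE$ contains a rational point by Theorem~\ref{rect}.
\end{proof}

\section{Illustrative Examples}

\begin{example}
Let $\mathcal E$ consist of $z_1=z_2$, $z_3=\frac12$, and $z_1z_2=z_3$. Consider $T(\mathcal E)$ with $A=\{a\}$ and $B=\{b\}$. At the test set of the product equation, the six checks give player 1 the following payoffs after $r_1,r_2,r_3$:
\[
\pm(1,0,-1),\qquad\pm(-\xi,1,0),\qquad\pm(0,\xi,-\xi).
\]
By Lemma~\ref{test}, the pure outcome $\hs{a,b}$ is semi-sequential, and every supporting profile has $z_1=z_2=1/\sqrt2$. Thus a pure outcome of a rational game can require irrational probabilities off the path.

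The belief over $r_1,r_2,r_3$ must be uniform at $T_0$ and proportional to $(1,1/\sqrt2,1)$ at $T_1$. It therefore depends on which test player 1 himself has chosen. Consistent beliefs cannot do this, so the outcome is not sequential.

If $\mathcal E$ instead encodes $z_1=\frac12$ and $z_{k+1}=z_k^2$ for $k\le n$, the game has size polynomial in $n$. Every supporting profile then uses the probability $2^{-2^n}$.
\end{example}

\begin{example}
Let $R=[-1,1]^2$, let $U$ be the unit circle, and let $s=(1,0)$. Apply Lemma~\ref{glue} to the single block $G(\Lambda_R^{-1}(U))$. In the resulting rational game, the Nash and subgame perfect payoffs fill the square. Both semi-sequential concepts select the circle, and the only sequential payoff is $(1,0)$. By Corollary~\ref{cor}, the circle $u_1^2+u_2^2=3$ also arises from a game. It arises from no rational game, because it has no rational point.
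\end{example}

\section{The Complexity of Recognizing Equilibrium Outcomes}

The \emph{outcome problem} for a concept takes a rational game, given by its tree, and a rational distribution on $Z$. It asks whether this distribution is an equilibrium outcome. We first record the situation for the classical concepts. Part (i) below is a direct use of the sequence form~\cite{vS}, and the hardness in part (ii) parallels Gatti et al.~\cite{GGP}.

\begin{theorem}\label{easy}
(i) The outcome problem for $\NE$ is in P.

(ii) The outcome problems for $\SP$ and $\SE$ are NP-complete. Every positive instance has a rational supporting profile of polynomial bit length.
\end{theorem}

\begin{proof}
A distribution on $Z$ prescribes the action probabilities at every history that it reaches. A profile has this outcome exactly when it obeys these prescriptions. We reject if they conflict with one another or with the chance probabilities.

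(i) The prescriptions are linear equations on the realization plans, and they fix both payoffs. By the dual program in \cite{vS}, an upper bound on a player's best-response payoff is a linear feasibility condition on the opponent's realization plan. Thus the problem reduces to two linear programs.

(ii) Guess the ranks in Lemma~\ref{plans}, and check that they give the prescribed supports. Eq.~(\ref{graded}) and the prescriptions are then linear in the weights. Fix a checkpoint $Y$ of player $i$. For an action $a$ at an information set $I$ of $i$ at or after $Y$, let $t_{I,a}$ be the sum of $c(h)w(h)u^i(h)$ over those $h\in Z_Y$ on which $a$ is the last action of $i$. Introduce variables $v_I$, separately for each $Y$, and require
\begin{equation}\label{dp}
v_I\ge t_{I,a}+\sum_{I':\,\sigma(I')=\sigma(I)a}v_{I'},
\end{equation}
with equality whenever $a$ and all actions of $i$ between $Y$ and $I$ are in the support. If such variables exist, the inequalities give an upper bound on $F^i_Y$ and the equalities show that $\beta^i$ attains it. Conversely, if $\beta^i$ is optimal, the values obtained by backward induction satisfy these conditions. Together with $w>0$, we obtain a linear system of polynomial size. If it is feasible, it has a rational solution of polynomial bit length.

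For hardness, we use Conitzer and Sandholm~\cite{CS}. From a CNF formula with $n$ variables they construct, in polynomial time, a bimatrix game with a pure equilibrium $(f,f)$ of nonnegative payoff. Every other equilibrium avoids $f$ and pays $n-1$ to each player, and another equilibrium exists exactly when the formula is satisfiable. Add $n$ to the payoffs of player 1 in column $f$, which preserves the equilibria. Let player 1 first choose between this game and an outside option worth $n-1$. The outside option is a subgame perfect outcome, or equivalently a sequential one, exactly when the formula is satisfiable.
\end{proof}

The classes $\exists\R$ and $\forall\exists\R$ consist of the problems that reduce in polynomial time to the truth of existential and universal--existential sentences over the reals. Schaefer and \v{S}tefankovi\v{c} \cite[Corollary 1.3]{SS} proved that bounded closed ranges suffice. In particular, for positive formulas $\varphi$ with rational constants, deciding
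\begin{equation}\label{sent}
\exists t\in[0,1]^d\ \varphi(t)\qquad\text{and}\qquad\forall t\in[0,1]^d\ \exists v\in[0,1]^l\ \varphi(t,v)
\end{equation}
is complete for $\exists\R$ and for $\forall\exists\R$, respectively.

A \emph{weak perfect Bayesian equilibrium} is an assessment that is globally rational everywhere and obeys Bayes' rule whenever $\omega(I|\beta)>0$. Its profile is a NashEBS (Mas-Colell et al.~\cite{MWG}). Our hardness result holds under much stronger restrictions on beliefs. The last three conditions in the next definition are modeled on the generally reasonable extended assessments of Fudenberg and Tirole~\cite{FT}; see also~\cite{Battigalli}.

\begin{definition}[{\bf Reasonable Equilibrium}]
An assessment is a reasonable equilibrium if it is globally rational everywhere, its beliefs are self-independent in every subgame, and there are full-support distributions $p_\varepsilon$ on $Z$ with the following properties as $\varepsilon\to0$. Here $p_\varepsilon(h)$ and $p_\varepsilon(I)$ denote the probabilities of passing through $h$ and $I$.
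\begin{enumerate}
\item[(i)] $p_\varepsilon(\hs{h,a})/p_\varepsilon(h)$ tends to the probability of $a$ at $h$.
\item[(ii)] $p_\varepsilon(h)/p_\varepsilon(I)$ tends to $\mu(h)$ for $h\in I$.
\item[(iii)] For $h,h'\in I$ and every action $a$ at $I$, the ratios $p_\varepsilon(h)/p_\varepsilon(h')$ and $p_\varepsilon(\hs{h,a})/p_\varepsilon(\hs{h',a})$ have the same limit in $[0,\infty]$.
\end{enumerate}
\end{definition}

Call a concept \emph{intermediate} if it admits the profile of every reasonable equilibrium, and every profile that it admits is a NashEBS that is locally rational everywhere for some beliefs. The concepts $\SM$, $\PS$, and weak perfect Bayesian equilibrium are intermediate.

\begin{theorem}\label{hard}
The outcome problem is $\exists\R$-hard for every intermediate concept. This holds even for pure outcomes of games without chance moves in which each player moves at most twice on any play. The problem is $\exists\R$-complete for $\SM$, $\PS$, and weak perfect Bayesian equilibrium.
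\end{theorem}

\begin{proof}
For the three named concepts, introduce variables for strategies, beliefs, reach probabilities, and continuation payoffs. Local rationality and the restrictions on beliefs are polynomial conditions. For global rationality at an information set, use inequalities of the form (\ref{dp}), with terminal histories weighted according to $\mu$ and $\beta^{-i}$, and require the player's payoff to equal the resulting bound. The formula has polynomial length, which proves membership.

By (\ref{sent}) and Lemma~\ref{normal}, deciding whether a rational elementary system $\mathcal E$ has a solution is $\exists\R$-hard. Consider $T(\mathcal E)$ with $A=\{a\}$ and $B=\{b\}$, which can be built in polynomial time. If an intermediate concept supports the outcome $\hs{a,b}$, then $\mathcal E$ has a solution by Lemma~\ref{test}(i).

Conversely, let $z$ solve $\mathcal E$. Take the assessment of Lemma~\ref{test}(ii), with the remaining beliefs given by Eq.~(\ref{si}). Every unilateral deviation earns $0$, so it is globally rational at the two opening information sets. At every other information set the player makes his last move, so local rationality is global there. There are no proper subgames. It remains to construct $p_\varepsilon$.

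Let player 1 open with $c_e$ with probability $\varepsilon^{2e+2}$ and with $a$ otherwise. After $c_e$, let $r_j$ have probability $\varepsilon(\nu^e_j+\varepsilon)$. After $a$, let $r_j$ have probability $\varepsilon$. In both cases $b$ receives the remaining probability. Let \emph{go} have probability $\varepsilon^2$. At the test sets and registers, mix the given strategy with the uniform one, putting weight $\varepsilon$ on the latter.

Property (i) is immediate. The conditional distribution on $T_e$ tends to $\nu^e$. Those on $R_j$ and on the opening information set of player 2 concentrate on $\hs{a,r_j}$ and $\hs{a}$, in agreement with Eq.~(\ref{si}). This gives (ii). Property (iii) needs checking only at the opening information set of player 2, since elsewhere the action probabilities are the same at all histories of an information set. There, the ratio of the probabilities of two distinct histories is of order $\varepsilon^{2k}$ for an integer $k\ne0$. Appending the same action multiplies this ratio by a factor between $\varepsilon/2$ and $2/\varepsilon$, which does not change its limit. Hence the assessment is a reasonable equilibrium.
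\end{proof}

Our last result concerns the question of when identifying the two profiles in the characterization of Cao and Dang loses no outcome.

\begin{theorem}\label{forall}
Deciding whether every Nash outcome of a rational game is a semi-sequential outcome is $\forall\exists\R$-complete.
\end{theorem}

\begin{proof}
As in the preceding proof, being a NashEBS and being a semi-sequential equilibrium are expressible by existential formulas of polynomial length. The statement that every NashEBS shares its outcome with some semi-sequential equilibrium therefore has the form $\forall\exists$.

For hardness, take a sentence of the second kind in (\ref{sent}). Let $A=\{a_0,\ldots,a_d\}$ and $B=\{b\}$. The map $t(x)=(\min\{1,d\,x_{a_k}\})_{k=1}^d$ sends $\Delta(A)$ onto $[0,1]^d$. Put
\[
K=\{(x,y)\in D:\varphi(t(x),v)\text{ holds for some }v\in[0,1]^l\}.
\]
Then $K=D$ exactly when the sentence is true. For $t_k\in[0,1]$, the equation $t_k=\min\{1,d\,x_{a_k}\}$ is equivalent to the positive formula $(t_k\le d\,x_{a_k})\wedge(t_k\ge1\vee t_k\ge d\,x_{a_k})$. Hence Lemma~\ref{normal}(i) gives an elementary system for $K$ in polynomial time. Apply Lemma~\ref{glue} to the single block $G(K)$, with $f$, $g$, and $s$ equal to zero. The resulting game can be built in polynomial time. By Lemma~\ref{GK}, its Nash and semi-sequential outcomes coincide exactly when $K=D$.
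\end{proof}

\section{Conclusions}

We have characterized jointly the payoff sets of five equilibrium concepts in finite two-player games with perfect recall. Nash, subgame perfect, and sequential equilibrium retain the linear structure of bimatrix games. The two semi-sequential concepts lose it entirely, although they lie between the classical ones. Unrestricted beliefs at free information sets already make the outcome problem $\exists\R$-hard, and this effect extends to weak perfect Bayesian equilibrium. Payoff sets other than finite unions of rectangles also require the local form of rationality, as Remark~\ref{global} shows.

Our games have payoff ties. Nongeneric payoffs are unavoidable in Theorem~\ref{main}, because generic games have finitely many Nash outcomes~\cite{KW}. We have not determined whether Theorems~\ref{hard} and~\ref{forall} remain true on instances whose answer is unchanged by small perturbations of the payoffs.

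{\footnotesize
\begin{thebibliography}{00}
\bibitem{Battigalli} Battigalli P (1996) Strategic independence and perfect Bayesian equilibria. Journal of Economic Theory, 70: 201--234.
\bibitem{BCR} Bochnak J, Coste M \& Roy MF (1998) Real Algebraic Geometry. Springer.
\bibitem{CD} Cao Y \& Dang C (2025) A characterization of Nash equilibrium in behavioral strategies through local sequential rationality. arXiv:2504.00529.
\bibitem{CS} Conitzer V \& Sandholm T (2008) New complexity results about Nash equilibria. Games and Economic Behavior, 63: 621--641.
\bibitem{Datta} Datta RS (2003) Universality of Nash equilibria. Mathematics of Operations Research, 28: 424--432.
\bibitem{FT} Fudenberg D \& Tirole J (1991) Perfect Bayesian equilibrium and sequential equilibrium. Journal of Economic Theory, 53: 236--260.
\bibitem{GGP} Gatti N, Gilli M \& Panozzo F. Further results on verification problems in extensive-form games. Working Paper 347, Department of Economics, University of Milano-Bicocca.
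\bibitem{Hansen} Hansen KA (2019) The real computational complexity of minmax value and equilibrium refinements in multi-player games. Theory of Computing Systems, 63: 1554--1571.
\bibitem{HJS} Hendon E, Jacobsen HJ \& Sloth B (1996) The one-shot-deviation principle for sequential rationality. Games and Economic Behavior, 12: 274--282.
\bibitem{KCW} Konicki C, Chakraborty M \& Wellman MP (2026) Computing perfect Bayesian equilibria, with application to empirical game-theoretic analysis. Proceedings of AAMAS 2026. arXiv:2602.15233.
\bibitem{KW} Kreps DM \& Wilson R (1982) Sequential equilibria. Econometrica, 50: 863--894.
\bibitem{LSV} Lehrer E, Solan E \& Viossat Y (2011) Equilibrium payoffs of finite games. Journal of Mathematical Economics, 47: 48--53.
\bibitem{MWG} Mas-Colell A, Whinston MD \& Green JR (1995) Microeconomic Theory. Oxford University Press.
\bibitem{Perea} Perea A (2002) A note on the one-deviation property in extensive form games. Games and Economic Behavior, 40: 322--338.
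\bibitem{SS} Schaefer M \& \v{S}tefankovi\v{c} D (2024) Beyond the existential theory of the reals. Theory of Computing Systems, 68: 195--226. arXiv:2210.00571.
\bibitem{Tewolde} Tewolde E, Zhang BH, Oesterheld C, Zampetakis M, Sandholm T, Goldberg PW \& Conitzer V (2024) Imperfect-recall games: Equilibrium concepts and their complexity. arXiv:2406.15970.
\bibitem{Vigeral} Vigeral G. A characterization of sets of equilibrium payoffs of finite games with at least 3 players. Preprint, CEREMADE, Universit\'e Paris-Dauphine.
\bibitem{VV} Vigeral G \& Viossat Y (2016) Semi-algebraic sets and equilibria of binary games. Operations Research Letters, 44: 19--24.
\bibitem{vS} von Stengel B (1996) Efficient computation of behavior strategies. Games and Economic Behavior, 14: 220--246.
\end{thebibliography}
}
\end{document}
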